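# Online Routing with Time Windows against a Rerouting Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multicommodity routing in the model of Harks, Heinz, Pfetsch, and Vredeveld. Each demand occupies a directed network during a time window announced on release, routes are irrevocable, and a convex cost of the arc loads is integrated over time. The known guarantees refer to an offline solution whose routes are irrevocable as well. We compare instead with an adversary that may reroute every demand at every moment, free of charge.

First, we show that the greedy algorithms remain competitive, with a ratio independent of the network and of the window lengths. For polynomial prices with nonnegative coefficients and degree at most $d$, the ratio is $((1+o(1))\,d^2/\ln d)^{d+1}$ as $d\to\infty$, for both splittable and unsplittable flows. We prove a lower bound of the same form for every randomized online algorithm. Moreover, if a class of price functions containing the zero function admits any competitive online algorithm, even without time windows, then greedy is competitive against the rerouting adversary.

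Second, we consider maximum congestion. For $m$ arcs, window lengths in a known range $[1,\mu]$, and $m\mu\le Z$, the best ratio against the rerouting adversary is $\Theta(\log^2 Z/\log\log Z)$.

Third, we show that on parallel arcs the best ratio for the above polynomial prices is $2^{\Theta(d)}$, against either adversary. The algorithm is constant-competitive for temporary jobs of known duration on related machines, in every $\ell_p$-norm ($1\le p<\infty$) taken over machines and time.

## 1. Introduction

In this paper, we ask how much is lost in online routing because routes cannot be changed. We use the model of Harks, Heinz, Pfetsch, and Vredeveld [15]. Commodities arrive over time, and each reserves bandwidth for a given time window. The price of an arc increases with its load, and a reservation is binding until it expires. For polynomial prices of degree $d$, the greedy algorithm SEQ of [15] pays at most $(d+1)^{d+1}$ times the offline optimum OPT.

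This guarantee measures the cost of not knowing the future. It does not measure the cost of binding reservations, because OPT is bound by them too. An operator who considers offering such contracts would rather compare with the cost DYN of using, at each moment, an optimal routing of the demands alive at that moment. For splittable flows these routings are exactly the Wardrop equilibria [9], so DYN is also the cost of a market that is always in equilibrium.

Without time windows, DYN and OPT coincide. With time windows, a long-lived commodity meets many different traffic patterns, and the adversary may answer each with a different route. It is not evident that even OPT stays within a bounded factor of DYN. We show that the unmodified greedy algorithms do, and that no online algorithm has a ratio of smaller asymptotic form.

We also address two questions from the conclusions of [15]: what structural difference time windows make, and which price functions permit competitive algorithms.

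### 1.1. Related Work

Harks, Heinz, and Pfetsch [14] introduced the model without time windows and showed that splittable greedy routing is optimal on parallel arcs. In [15], time windows are shown to destroy this property, with a lower bound of $2-\frac12\sqrt3$ for SEQ. We know of no earlier upper bound for parallel arcs with time windows that is better than the one for general networks.

For permanent jobs, Awerbuch et al. [2] and Caragiannis [11] analyzed greedy load balancing in the $\ell_p$-norm. Li, Li, and Nagarajan [17] extended the tight deterministic bound to network design with different exponents. Borst and Kashaev [10] proved a fractional lower bound of 4 for squared loads. Our lower bounds contain nested machine sets as in [10] and in Azar, Naor, and Rom [6]. Im, Kell, Panigrahi, and Shadloo [16] gave the first constant-competitive algorithm for $\ell_p$-norms on related machines. Section 5 extends their theorem to temporary jobs, by a different proof.

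For temporary jobs of known duration, Azar et al. [5] obtained the ratio $O(\log(m\mu))$ for maximum load. For unknown durations the ratio is polynomial in $m$ [3]. Azar, Buchbinder, and Epshtein [4] treat predicted durations. They exploit the fact that the load already committed can only decrease in the future, and so do we. In these works the optimum keeps each job on one machine.

Westbrook [20] competes with the current optimal load by reassigning jobs. In clairvoyant dynamic bin packing the cost is integrated over time, as it is here, but the best ratio grows with the range of durations [7]. The value of migration has also been studied for jobs with deadlines, for instance in [12, 18]. There, unlike here, the scheduler decides when a job runs.

Our main analytic tool is the maximal theorem of Hardy and Littlewood [13], with the proof of Riesz [19]. Bansal, Kimbrel, and Pruhs [8] used inequalities of this type for speed scaling on one processor.

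### 1.2. Our results

Table 1 lists our bounds for polynomial prices. Here $W$ is the Lambert function, defined by $W(d)e^{W(d)}=d$. Since $W(d)\sim\ln d$, the $(d+1)$-th roots of the bounds for general networks are asymptotically equal. For affine prices and splittable flows, the best ratio lies between $6.85$ and $12.44$.

**Table 1:** Lower bounds (LB) for all randomized algorithms and deterministic upper bounds (UB) against DYN. Prices are polynomials of degree at most $d$ with nonnegative coefficients.

| | splittable | unsplittable | parallel arcs, both variants |
|---|---|---|---|
| LB | $\left(\frac{d(d+1)}{1+\ln(d+1)}\right)^{d+1}$ | $\left(\frac{d(d+1)}{1+\ln(d+1)}\right)^{d+1}$ | $\frac{2^{(d+1)/2}}{4(d+1)}$ |
| UB | $\left(\frac{d(d+1)}{W(d)}\right)^{d+1}$ | $\left(\frac{d(d+1)}{W(d)}+\frac{d+1}{2}\right)^{d+1}$ | $(d+1)\,144^{d+1}$ |

The upper bounds need only a growth condition on the prices, and this condition is necessary for any competitive algorithm in general networks (Theorem 4.10). The unsplittable bound extends to independent random durations with known distributions, such as exponential ones, provided each duration reaches its mean with constant probability (Theorem 4.7). Congestion is treated in Theorem 4.11 and parallel arcs in Section 5.

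## 2. Problem Description

Let a directed network with arc set $A$ be given. Each arc has a continuous nondecreasing price function $p_a:\mathbb R_+\to\mathbb R_+$ and the convex cost function $c_a(z)=\int_0^z p_a$.

A sequence $\sigma$ consists of commodities $j=1,\dots,n$, numbered in order of arrival. Commodity $j$ has a source, a destination, a demand $d_j>0$, and a window $I_j=[\tau_j,T_j)$ of length $\ell_j>0$, where $0\le\tau_1\le\dots\le\tau_n$. We write $L(t)=\{j:t\in I_j\}$. The set $\mathcal X_j\subseteq\mathbb R_+^A$ consists of the flows of value $d_j$ from the source to the destination. In the *unsplittable* variant it contains only the flows along a single path.

A *dynamic routing* $x$ specifies $x^j(t)\in\mathcal X_j$ for all $j$ and $t\in I_j$, as a step function of $t$. Its loads and its cost are
$$x_a(t)=\sum_{j\in L(t)}x^j_a(t),\qquad C(x)=\sum_{a\in A}\int_0^\infty c_a(x_a(t))\,dt .$$
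The routing is *static* if no $x^j$ depends on $t$. Let $\mathrm{DYN}(\sigma)\le\mathrm{OPT}(\sigma)$ be the minimum costs of a dynamic and of a static routing, in the variant under consideration. We write $\gamma\sigma$ for the sequence with all demands multiplied by $\gamma$.

An online algorithm knows the network and the prices, and it must produce a static routing. Commodities are revealed in rounds, together with their windows. The commodities of a round share a release time and must be routed before the next round is revealed. As in [15, Remark 2.2], successive rounds may have equal release times. Separating them slightly changes the costs in our lower bounds by arbitrarily little.

An algorithm is *$\rho$-competitive against* DYN if $\mathbb E\,\mathrm{ALG}(\sigma)\le\rho\,\mathrm{DYN}(\sigma)$ for every fixed $\sigma$, and likewise for OPT. In all our lower bounds the algorithm may split demands and the adversary does not. They therefore hold in both variants.

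For real $k\ge1$, let $\mathcal P_k$ be the class of price functions with $z\,p(z)\le k\,c(z)$ for all $z\geq0$. In the notation of [15], this means $\delta(p)\le k$. For such prices $c(z)/z^k$ is nonincreasing, so
$$c(\lambda z)\le\lambda^k c(z)\qquad\text{for }\lambda\ge1. \tag{1}$$
The class $\mathcal C_d$ of polynomials with nonnegative coefficients and degree at most $d$ is contained in $\mathcal P_{d+1}$. Concave price functions belong to $\mathcal P_2$. We assume $d\ge1$ throughout.

## 3. Online Algorithms

We recall the four greedy algorithms of [15]. SEQ routes each round so that the total cost increases as little as possible. SEQ² does the same, but treats every commodity as a round of its own. U-SEQ and U-SEQ² are the unsplittable counterparts.

To treat them together, put $\chi=0$ in the splittable variant and $\chi=1$ in the unsplittable one. Define
$$\phi_a(y,x)=\int_0^x p_a(y+\chi z)\,dz .$$
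Thus $\phi_a(y,x)$ equals $x\,p_a(y)$ or $c_a(y+x)-c_a(y)$, respectively. It is nondecreasing in $y$, convex in $x$, and zero for $x=0$.

**Lemma 3.1.** *Let $f$ be computed by one of the four algorithms. There are numbers $\Delta_j$ and step functions $0\le F^j_a\le f_a$, nonincreasing on $I_j$, such that $C(f)\le\sum_j\Delta_j$ and*
$$\Delta_j\le\sum_{a\in A}\int_{I_j}\phi_a\big(F^j_a(t),y_a\big)\,dt\qquad\text{for all }y\in\mathcal X_j. \tag{2}$$

*Proof.* Let $F^j_a$ be the load of all rounds up to and including that of $j$. In the unsplittable variant, omit the flow of $j$ itself. All contributing commodities are released by time $\tau_j$, so $F^j_a$ is nonincreasing on $I_j$. Let $\Delta_j$ be the right-hand side of (2) for $y=f^j$.

Insert the commodities one at a time. Since prices are nondecreasing, inserting $j$ costs at most $\Delta_j$. Hence $C(f)\le\sum_j\Delta_j$.

If (2) failed in the unsplittable variant, replacing $f^j$ by $y$ would make the round cheaper. If it failed in the splittable variant, a small step from $f^j$ towards $y$ would do so. The latter is the variational inequality of [15, Lemma 3.2]. □

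## 4. Competitive Analysis

### 4.1. A General Upper Bound

Fix $k\ge2$ and define $\Lambda>1$ by $\Lambda\ln\Lambda=k-1$. Equivalently, $\Lambda=(k-1)/W(k-1)$.

**Theorem 4.1.** *Let all prices be in $\mathcal P_k$, where $k\ge2$. Put $\gamma=k\Lambda$ if ALG is SEQ or SEQ², and $\gamma=k(\Lambda+\frac12)$ if ALG is U-SEQ or U-SEQ². Then every sequence $\sigma$ satisfies*
$$\mathrm{ALG}(\sigma)\le\mathrm{DYN}(\gamma\sigma)\le\gamma^k\,\mathrm{DYN}(\sigma).$$

We will insert into (2) the route that the adversary uses at a random moment $s\in I_j$. The difficulty is that (2) charges this route for the whole window, whereas the adversary may use it only briefly. We control the difference by a maximal function.

For a nonnegative step function $g$ on $[0,H)$, let $g^*$ be its nonincreasing rearrangement, and let
$$Mg(s)=\sup_{0\le\tau<s}\frac1{s-\tau}\int_\tau^s g(t)\,dt .$$
The next lemma is a form of the classical maximal theorem [13, 19]. We include its short proof.

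**Lemma 4.2.** *For nonnegative step functions $u,g$ on $[0,H)$,*
$$\int_0^H u(s)\,Mg(s)\,ds\le\int_0^1\!\!\int_0^H u^*(s)\,g^*(\alpha s)\,ds\,d\alpha .$$

*Proof.* Write $u$ and $g$ as positive combinations of the indicators of their upper level sets. The right-hand side is additive over this decomposition, and $M$ is subadditive. We may therefore assume $u=1_S$ and $g=1_E$.

For $\alpha\in(0,1)$ put $\Psi(s)=|E\cap[0,s]|-\alpha s$. Then $M1_E(s)>\alpha$ exactly when $\Psi(s)>\min_{[0,s]}\Psi$. On a component $(s_1,s_2)$ of this open set, the running minimum equals $\Psi(s_1)$. Hence $\Psi(s_2)\ge\Psi(s_1)$, that is, $\alpha(s_2-s_1)\le|E\cap(s_1,s_2)|$. Summing over the components gives $|\{M1_E>\alpha\}|\le|E|/\alpha$. Consequently
$$\int_S M1_E=\int_0^1|S\cap\{M1_E>\alpha\}|\,d\alpha\le\int_0^1\min\{|S|,|E|/\alpha\}\,d\alpha ,$$
which is the claim. □

We now consider one arc and drop its index. For $\varepsilon>0$ define
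$$(\xi(\varepsilon),\zeta(\varepsilon))=\begin{cases}\big((k-1)\varepsilon,\ \varepsilon\big)&\text{if }\chi=0,\\[2pt] \big((1+\varepsilon)^{k-1}-1,\ \varepsilon(1+\varepsilon)^{k-1}\big)&\text{if }\chi=1.\end{cases}$$
Since $k\ge2$, both $\xi(\varepsilon)/\varepsilon$ and $\zeta(\varepsilon)/\varepsilon$ are nondecreasing. The following smoothness inequality is of a standard kind; compare [15, 17].

**Lemma 4.3.** *For $p\in\mathcal P_k$, $x,y\ge0$, and $\varepsilon>0$, we have $\phi(y,x)\le\xi(\varepsilon)\,c(y)+\zeta(\varepsilon)\,c(x/\varepsilon)$.*

*Proof.* For $\chi=0$, combine $c(x/\varepsilon)\ge c(y)+p(y)(x/\varepsilon-y)$ with $y\,p(y)\le k\,c(y)$. For $\chi=1$, inequality (1) and convexity give
$$c(y+x)\le(1+\varepsilon)^k\,c\Big(\frac{y+\varepsilon(x/\varepsilon)}{1+\varepsilon}\Big)\le(1+\varepsilon)^{k-1}\big(c(y)+\varepsilon\,c(x/\varepsilon)\big).\qquad\square$$

The random moment in $I_j$ will have the density
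$$\omega_j(s)=\beta\min\Big\{\frac{\Lambda}{\ell_j},\ \frac1{s-\tau_j}\Big\},\qquad\beta=\frac1{1+\ln\Lambda}.$$
Direct integration shows $\int_{I_j}\omega_j=1$. The definition of $\Lambda$ gives
$$\beta k+\beta(\Lambda-1)=\Lambda. \tag{3}$$

**Proposition 4.4.** *Let $p\in\mathcal P_k$, and let $I_j=[\tau_j,\tau_j+\ell_j)\subseteq[0,H)$ be finitely many intervals. Let $f,x,F^j,x^j$ be nonnegative step functions. Suppose that $F^j\le f$, that $F^j$ is nonincreasing on $I_j$, and that $\sum_{j:s\in I_j}x^j(s)\le x(s)$ for all $s$. Then for every $\gamma>0$,*
$$\sum_j\int_{I_j}\omega_j(s)\int_{I_j}\phi\big(F^j(t),x^j(s)\big)\,dt\,ds\le\Lambda B,$$
*where $B=\xi(1/\gamma)\int_0^H c(f)+\zeta(1/\gamma)\int_0^H c(\gamma x)$.*

*Proof.* Fix $j$ and $s\in I_j$ with $s>\tau_j$. The function $h(t)=\phi(F^j(t),x(s))$ is nonincreasing on $I_j$. Its mean $\bar h$ over $[\tau_j,s]$ is therefore at least $h(s)$, and
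$$\int_{I_j}h\le(s-\tau_j)\big(\bar h-h(s)\big)+\ell_j\,h(s).$$
Let $G(s)$ be the value at $s$ of the maximal function of $t\mapsto\phi(f(t),x(s))$. Using both bounds in the definition of $\omega_j$, and then $F^j\le f$, we get
$$\omega_j(s)\int_{I_j}h\le\beta\bar h+\beta(\Lambda-1)h(s)\le\beta\,G(s)+\beta(\Lambda-1)\,\phi(f(s),x(s)).$$

The last expression does not depend on $j$. If $x(s)>0$, convexity gives $\phi(y,x^j(s))\le\frac{x^j(s)}{x(s)}\phi(y,x(s))$, and these fractions sum to at most 1. Moments with $x(s)=0$ contribute nothing. Thus the left-hand side of the proposition is at most
$$\beta\int_0^H G(s)\,ds+\beta(\Lambda-1)\int_0^H\phi(f(s),x(s))\,ds. \tag{4}$$
By Lemma 4.3, the second integral is at most $B$.

For the first integral, the definition of $\phi$ gives
$$G(s)\le\int_0^\infty 1_{\{x(s)>z\}}\,M[p(f+\chi z)](s)\,dz .$$
For each $z$, apply Lemma 4.2 to $u=1_{\{x>z\}}$ and $g=p(f+\chi z)$. Their rearrangements are $1_{\{x^*>z\}}$ and $p(f^*+\chi z)$. Integrating over $z$ yields
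$$\int_0^H G\le\int_0^1\!\!\int_0^H\phi\big(f^*(\alpha s),x^*(s)\big)\,ds\,d\alpha .$$
Now use Lemma 4.3 with $\varepsilon=\alpha^{1/k}/\gamma$. By (1) and the monotonicity of $\xi(\varepsilon)/\varepsilon$ and $\zeta(\varepsilon)/\varepsilon$, the integrand is at most
$$\alpha^{1/k}\Big[\xi(1/\gamma)\,c(f^*(\alpha s))+\zeta(1/\gamma)\,\alpha^{-1}c(\gamma x^*(s))\Big].$$
Since $\int_0^H c(f^*(\alpha s))\,ds\le\alpha^{-1}\int_0^H c(f)$, we obtain
$$\int_0^H G\le B\int_0^1\alpha^{1/k-1}\,d\alpha=kB.$$
The claim follows from (3) and (4). □

*Proof of Theorem 4.1.* Let $f$ be the routing of the algorithm and $x$ any dynamic routing. Put $y=x^j(s)$ in (2), integrate against $\omega_j(s)$, and sum over $j$. Proposition 4.4, applied to each arc, gives
$$C(f)\le\Lambda\,\xi\,C(f)+\Lambda\,\zeta\,C(\gamma x),\qquad\text{where }\xi=\xi(1/\gamma),\ \zeta=\zeta(1/\gamma).$$

We check that $\Lambda(\xi+\zeta)\le1$. In the splittable variant, $\xi+\zeta=k/\gamma=1/\Lambda$. In the unsplittable variant,
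$$\xi+\zeta=(1+1/\gamma)^k-1\le e^{1/(\Lambda+1/2)}-1\le1/\Lambda,$$
because $\ln(1+u)\ge2u/(2+u)$ for $u\ge0$.

Hence $1-\Lambda\xi\ge\Lambda\zeta>0$, and so $C(f)\le C(\gamma x)$. Every dynamic routing of $\gamma\sigma$ has the form $\gamma x$, which proves the first inequality. The second follows from (1). □

**Corollary 4.5.** *For prices in $\mathcal C_d$, the greedy algorithms satisfy the upper bounds in the first two columns of Table 1. For affine or concave prices, their ratio against DYN is at most $12.44$ in the splittable variant and $20.5$ in the unsplittable one.*

*Remark 4.6.* Flow conservation played no role in the proof. The set $\mathcal X_j$ may be any nonempty finite subset of $\mathbb R_+^A$ in the unsplittable variant, and any nonempty compact convex subset in the splittable one. Theorem 4.1 therefore also covers unrelated machines and multicast trees.

### 4.2. Random Expiring Times

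Suppose now that the sequence is fixed except for the lengths $\ell_j$, which are independent random variables with finite means $\bar\ell_j$. On release of $j$, only the distribution of $\ell_j$ is revealed. Let E-SEQ route each commodity on a path that minimizes the increase of the expected total cost. This expectation is unconditional, so the algorithm never needs to observe an expiration.

**Theorem 4.7.** *Let all prices be in $\mathcal P_k$, where $k\ge2$. Suppose that $\Pr[\ell_j\ge\bar\ell_j]\ge\eta>0$ for all $j$. Then, in the unsplittable variant,*
$$\mathbb E\,\text{E-SEQ}(\sigma)\le\big(k(\Lambda/\eta+\tfrac12)\big)^k\;\mathbb E\,\mathrm{DYN}(\sigma).$$

For exponential distributions with arbitrary rates, one can take $\eta=1/e$.

*Proof.* The chosen paths are deterministic. Let $\Delta_j$ be the increase of the expected cost caused by $j$, so that $\mathbb E\,C(f)=\sum_j\Delta_j<\infty$. Let $F^j_a$ be the random load of commodities $1,\dots,j-1$. It is independent of $\ell_j$ and nonincreasing after $\tau_j$. Put $\bar I_j=[\tau_j,\tau_j+\bar\ell_j)$. For $y\in\mathcal X_j$,
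$$\Delta_j\le\sum_a\int_{\tau_j}^\infty\Pr[\ell_j>t-\tau_j]\;\mathbb E\,\phi_a(F^j_a(t),y_a)\,dt\le\mathbb E\sum_a\int_{\bar I_j}\phi_a(F^j_a(t),y_a)\,dt .$$
The second step holds because the probability is at most 1 and has integral $\bar\ell_j$, while the other factor is nonincreasing.

Let $x$ be an optimal dynamic routing for an independent copy of the lengths, with $x^j(s)=0$ when $j$ is not alive. With probability at least $\eta$, we have $x^j(s)\in\mathcal X_j$ for all $s\in\bar I_j$. On this event, put $y=x^j(s)$ and integrate against the density $\omega_j$ of $\bar I_j$. All terms are nonnegative, so
$$\eta\,\Delta_j\le\mathbb E\sum_a\int_{\bar I_j}\omega_j(s)\int_{\bar I_j}\phi_a\big(F^j_a(t),x^j_a(s)\big)\,dt\,ds .$$
Proposition 4.4 applies to each pair of realizations and gives
$$\eta\,\mathbb E\,C(f)\le\Lambda\xi(1/\gamma)\,\mathbb E\,C(f)+\Lambda\zeta(1/\gamma)\,\mathbb E\,C(\gamma x).$$
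Conclude as in Theorem 4.1, with $\Lambda/\eta$ in place of $\Lambda$. □

### 4.3. Lower Bounds on the Competitive Ratio

We use assignment networks as in [15, Section 4.4]. There are *machine arcs* with distinct tails, all entering one destination. For each nonempty set of machine arcs, there is a source joined to their tails by arcs of price zero. A commodity can thus be restricted to any set of machine arcs, in a network that is fixed in advance.

**Theorem 4.8.** *Let $k=d+1$ and $\alpha\in(0,1)$, and put*
$$\rho_1=\frac{1-\alpha^{1/k}}k,\qquad\rho_2=1-(1-\alpha)^{1/k}.$$
*For prices in $\mathcal C_d$, every randomized online algorithm has ratio at least $(\rho_1+\rho_2)^{-k}$ against DYN.*

In the construction, a commodity shares an arc either with commodities that start when it starts, or with commodities that end when it ends. Arcs of the first kind are crowded early in its window, and arcs of the second kind are crowded late. The adversary avoids both peaks by rerouting each commodity once.

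*Proof.* Let $N$ be large and $Q=N^2\ln^2N$. All asymptotic statements refer to $N\to\infty$ with $d$ and $\alpha$ fixed, unless another variable is indicated.

*The instance.* For each $\tau\in\{1,\dots,N^2\}$ there are $N$ *release arcs*. They receive the hidden *ranks* $1,\dots,N$ by a uniformly random permutation, independently for each $\tau$. For each $T\in\{1,\dots,N^2+N\}$ and $b\in\{1,\dots,N\}$ there is an *expiry arc* $e_{T,b}$. The costs are $c_a(z)=\kappa_az^k$, where $\kappa_a=\rho_1^{-d}$ on release arcs and $\kappa_a=k^k\rho_2^{-d}$ on expiry arcs.

Put $w_i=i^{-1/k}-(i+1)^{-1/k}$, so that $w_i\sim i^{-1-1/k}/k$ as $i\to\infty$. At time $\tau$, rounds $b=N,N-1,\dots,1$ are revealed in this order. Round $b$ contains a commodity $(\tau,b,\ell)$ for each $\ell\in\{1,\dots,N\}$, with demand $b\,w_bw_\ell$ and window $[\tau,\tau+\ell)$. It may use $e_{\tau+\ell,b}$ and the release arcs of $\tau$ with rank at most $b$.

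*The adversary.* Route $(\tau,b,\ell)$ on its expiry arc until time $\tau+\alpha\ell$, and on the release arc of rank $b$ afterwards. The load of this release arc at time $\tau+t$, and the load of $e_{T,b}$ at time $T-t$, are at most
$$b\,w_b\sum_{t<\ell\le t/\alpha}w_\ell\qquad\text{and}\qquad b\,w_b\sum_{t\le\ell<t/(1-\alpha)}w_\ell ,$$
respectively. Both loads vanish unless $0\le t\le N$.

The two sums telescope and are at most 1. As $t\to\infty$, they are asymptotic to $k\rho_1t^{-1/k}$ and $\rho_2t^{-1/k}$. Also $\sum_{b\le N}(b\,w_b)^k\sim k^{-k}\ln N$. Hence, for every choice of ranks,
$$\mathrm{DYN}(\sigma)\le(1+o(1))\,Q\,k^{-k}\Big[\rho_1^{-d}(k\rho_1)^k+k^k\rho_2^{-d}\rho_2^k\Big]=(1+o(1))(\rho_1+\rho_2)\,Q. \tag{5}$$

*The algorithm.* We test its loads $f_a$ against functions $g_a$. For $0<t\le N$ define
$$g_a(\tau+t)=(i\lceil t\rceil)^{-d/k}\quad\text{if $a$ is the release arc of $\tau$ with rank $i$},$$
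$$g_a(T-t)=k\,(b\lceil t\rceil)^{-d/k}\quad\text{if }a=e_{T,b},$$
and let $g_a$ vanish at all other times. Put $S_i=\sum_{\nu=1}^i\nu^{-d/k}$. Then $S_i\le k\,i^{1/k}$, and $S_i\sim k\,i^{1/k}$ as $i\to\infty$.

Consider the contribution of one unit of flow of $(\tau,b,\ell)$ to $\sum_a\int f_ag_a$, where $a$ ranges over the machine arcs. On the expiry arc it is $k\,b^{-d/k}S_\ell\ge S_bS_\ell/b$. On a release arc of rank $i$ it is $i^{-d/k}S_\ell$. Given everything revealed so far and the coins of the algorithm, the rank of each permitted release arc is uniform on $\{1,\dots,b\}$. The conditional expectation of the contribution is therefore $S_bS_\ell/b$. As $w_iS_i\sim1/i$, we obtain
$$\mathbb E\sum_a\int f_ag_a\ge N^2\Big(\sum_{i=1}^Nw_iS_i\Big)^2=(1+o(1))\,Q .$$
On the other hand, for every choice of ranks,
$$\sum_a\kappa_a^{-1/d}\int g_a^{k/d}=\big(N^2\rho_1+(N^2+N)\rho_2\big)\Big(\sum_{i=1}^N\frac1i\Big)^2=(1+o(1))(\rho_1+\rho_2)\,Q .$$
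Hölder's inequality with exponents $k$ and $k/d$ now gives
$$(1-o(1))\,Q\le\big(\mathbb E\,C(f)\big)^{1/k}\big((\rho_1+\rho_2)Q\big)^{d/k}.$$
Thus $\mathbb E\,C(f)\ge(1-o(1))(\rho_1+\rho_2)^{-d}Q$. Some fixed choice of ranks satisfies this bound too, and comparison with (5) completes the proof. □

**Corollary 4.9.** *For prices in $\mathcal C_d$, in either variant, the best ratio against DYN is at least $\big(\frac{d(d+1)}{1+\ln(d+1)}\big)^{d+1}$. As $d\to\infty$, both the best ratio and the ratios of the greedy algorithms are*
$$\Big((1+o(1))\,\frac{d^2}{\ln d}\Big)^{d+1}.$$
*For $d=1$, the best ratio is at least $(7+3\sqrt5)/2>6.85$.*

*Proof.* For $\alpha=1/k$, the inequality $1-e^{-u}\le u$ gives $\rho_1\le(\ln k)/k^2$ and $\rho_2\le\frac1k\ln\frac kd\le\frac1{kd}$. Hence $\rho_1+\rho_2\le(1+\ln k)/(kd)$. The asymptotic statement follows from Corollary 4.5. For $d=1$ and $\alpha=1/5$, we have $\rho_1+\rho_2=(3-\sqrt5)/2$. □

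The growth condition in Theorem 4.1 cannot be avoided by any algorithm.

**Theorem 4.10.** *Let $\mathcal C$ be a class of price functions containing the zero function. In either variant, the following are equivalent.*

1. *$\mathcal C\subseteq\mathcal P_k$ for some $k$.*
2. *The greedy algorithms have a finite ratio against DYN.*
3. *Some randomized online algorithm has a finite ratio against OPT on the instances in which all windows equal $[0,1)$.*

*Proof.* Theorem 4.1 shows that the first statement implies the second. The second implies the third because $\mathrm{DYN}\le\mathrm{OPT}$.

Suppose the third statement holds with ratio $\rho$, and fix $p\in\mathcal C$ and $z>0$. Take four machine arcs with price $p$ and random ranks. For $b=4,3,2,1$, release a demand $z$ restricted to the arcs of rank at most $b$. Then $\mathrm{OPT}\le4c(z)$. The expected load of the arc of rank 1 is $(\frac14+\frac13+\frac12+1)z>2z$. By Jensen's inequality, $c(2z)\le4\rho\,c(z)$. Since $z\,p(z)\le c(2z)$, we get $\mathcal C\subseteq\mathcal P_{4\rho}$. □

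### 4.4. Maximum Congestion

Now let the $m$ arcs have capacities $u_a>0$ in place of prices. The *congestion* of a routing $x$ is $\max_{a,t}x_a(t)/u_a$. The ratio against dynamic routings answers the following question. If the demands alive at each moment fit into the network, by what factor must the capacities be increased so that they can be routed online and irrevocably?

**Theorem 4.11.** *Consider instances with window lengths in a known range $[1,\mu]$ and with $m\mu\le Z$. In either variant, the best ratio against the minimum congestion of a dynamic routing is $\Theta(\log^2Z/\log\log Z)$ as $Z\to\infty$. This holds for deterministic and for randomized algorithms.*

*Proof. Upper bound.* Let $k=\lceil\ln Z\rceil\ge2$ and $c_a(z)=(z/u_a)^k$. As in [4, 5], group the commodities by release time into blocks $[i\mu,(i+1)\mu)$. Run a separate copy of SEQ² or U-SEQ² on each block.

Let $\lambda$ be the optimal dynamic congestion and $f$ the routing of one block. The block is alive for at most $2\mu$ time units, so Theorem 4.1 gives $C(f)\le2Z(\gamma\lambda)^k$.

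For $h\in[0,1]$, a window of length at least 1 that contains $t$ also contains $t-h$ or $t+1-h$. Hence $f_a(t)\le f_a(t-h)+f_a(t+1-h)$. Averaging over $h$ and applying Hölder's inequality yields
$$\frac{f_a(t)}{u_a}\le\int_{t-1}^{t+1}\frac{f_a}{u_a}\le2^{1-1/k}\,C(f)^{1/k}\le2e\gamma\lambda .$$
At most two blocks are alive at any time, and $\gamma=O(k^2/\log k)$.

*Lower bound.* We adapt the instance of Theorem 4.8 so that its size is polynomial. Let $N=2^h$, $\alpha=1/h$, $\tau\in\{1,\dots,N\}$, and $T\in\{1,\dots,2N\}$. Identify the $N$ release arcs of $\tau$ with the leaves of a complete binary tree. Swap the two children of each node independently with probability $\frac12$, and rank the leaves from left to right.

Let $\hat b$ be the smallest power of two that is at least $b$. For $b=N,\dots,1$ and $h\le\ell\le N$, commodity $(\tau,b,\ell)$ has demand $1/\ell$ and window $[\tau,\tau+\ell)$. It may use $e_{\tau+\ell,b}$ and the release arcs of rank at most $\hat b$. These release arcs are the leaves of a subtree, and the rank of each is conditionally uniform on $\{1,\dots,\hat b\}$. One source for each commodity and each subtree suffices. Hence $m=O(N^5)$ and $\mu=N$.

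Route dynamically as in Theorem 4.8. Bound the first term of each harmonic sum separately and the rest by an integral. The load is then at most $1+\ln h$ on release arcs, and at most $\frac1h+\ln\frac h{h-1}\le\frac3h$ on expiry arcs. Take $1+\ln h$ and $3/h$ as their capacities, and give the connecting arcs capacity 1. The dynamic congestion is at most 1.

For the online routing $f$, let $r_\tau$ be the release arc of $\tau$ with rank 1, and put
$$Y=\sum_\tau f_{r_\tau}(\tau)+\sum_{T,b}\frac1{\hat b}\,f_{e_{T,b}}\big(T-\tfrac12\big).$$
Each unit of $(\tau,b,\ell)$ contributes $1/\hat b$ in expectation, wherever it is routed. Since $\sum_b1/\hat b=1+h/2$,
$$\mathbb E\,Y=N\Big(1+\frac h2\Big)\sum_{\ell=h}^N\frac1\ell=\Omega(Nh^2).$$
But $Y$ is at most the congestion of $f$ times
$$N(1+\ln h)+2N\Big(1+\frac h2\Big)\frac3h=O(N\log h).$$
The expected congestion is therefore $\Omega(h^2/\log h)$, and we may choose $h=\Theta(\log Z)$. □

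## 5. Parallel Arcs

In this section the network consists of two nodes joined by parallel arcs. Without time windows, the splittable problem can be solved optimally online [14]. We show that time windows raise the best ratio to $2^{\Theta(d)}$.

### 5.1. An Upper Bound

**Theorem 5.1.** *For parallel arcs with prices in $\mathcal P_k$, where $k\ge1$, there is a deterministic online algorithm that is $k\,144^k$-competitive against DYN. This holds in either variant.*

We first describe the algorithm for the unsplittable variant. If some $c_a$ vanishes identically, we route everything on $a$. Otherwise (1) implies $c_a(z)>0$ for all $a$ and all $z>0$.

Let $\varepsilon=1/(2^k+2)$. Call $[\tau_j,\tau_j+\varepsilon\ell_j)$ the *head* of $j$, and the rest of $I_j$ its *tail*. On release of $j$, the algorithm considers only the set
$$K_j=\{j'\le j:\ T_{j'}>\tau_j+\varepsilon\ell_j\}.$$
This set has two properties.

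* **(H)** If $t$ is in the head of $j$, then $K_j\subseteq L(t)$.
* **(T)** If $t$ is in the tail of $j$, then every $j'\le j$ in $L(t)$ belongs to $K_j$.

For $i\in\mathbb Z$ and $w>0$ define
$$\theta_i=2^{ki},\qquad u_{a,i}=\sup\{z\ge0:c_a(z)\le\theta_iz\},\qquad U_i(w)=\sum_{a:\,u_{a,i}\ge w}u_{a,i}.$$
Thus $u_{a,i}\in[0,\infty]$ is the capacity of $a$ at average price $\theta_i$. By convexity, $z\le u_{a,i}$ holds exactly when $c_a(z)\le\theta_iz$. By (1), $u_{a,i+1}\ge2u_{a,i}$. For a set $K$ of commodities, let $\operatorname{vol}(K,w)$ be the sum of those demands in $K$ that are at least $w$.

Commodity $j$ is routed in two steps. The second adapts the slowest-fit idea of [1, 5].

1. The *level* $i=i(j)$ is the smallest integer such that $\operatorname{vol}(K_j,w)\le2U_i(w)$ for all $w\in(0,d_j]$.
2. If some arc has $u_{a,i}=\infty$, use it. Otherwise sort the arcs by nonincreasing $u_{a,i}$, in an order fixed for this level. Let $P_{a,i}$ be the sum of these capacities up to and including $a$, and put
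$$A_j=\{a:\ u_{a,i}\ge d_j\ \text{ and }\ P_{a,i}>U_i(d_j)/2\}.$$
Use an arc $a\in A_j$ on which the level-$i$ commodities of $K_j\setminus\{j\}$ have total demand at most $8u_{a,i}$.

**Lemma 5.2.** *Both steps can be carried out.*

*Proof.* The condition in Step 1 holds for large $i$, because $u_{a,i}\to\infty$. It fails for all sufficiently small $i$, because then $U_i(d_j)=0$.

Suppose that all capacities at level $i=i(j)$ are finite. The arcs with $u_{a,i}\ge d_j$ form a prefix of the order, with total capacity $U_i(d_j)>0$. Hence $A_j$ has total capacity at least $U_i(d_j)/2$, and $P_{a,i}\le U_i(d_j)$ for $a\in A_j$.

Let $K'$ consist of $j$ and the level-$i$ commodities of $K_j\setminus\{j\}$ routed on $A_j$. Let $w\le d_j$ be the smallest demand in $K'$. We claim that $U_i(w)\le2U_i(d_j)$. This is clear if $w=d_j$. Otherwise $w=d_{j'}$ for some $j'$ routed on an arc $a\in A_j\cap A_{j'}$, and then $U_i(w)<2P_{a,i}\le2U_i(d_j)$.

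The total demand of $K'$ is therefore at most
$$\operatorname{vol}(K_j,w)\le2U_i(w)\le4U_i(d_j)\le8\sum_{a\in A_j}u_{a,i}.$$
So some arc of $A_j$ meets the requirement. □

The algorithm does not control the load during heads. The next lemma shows that it need not. Write $f=f^{\rm head}+f^{\rm tail}$, where the two terms count each commodity only during its head and its tail, respectively.

**Lemma 5.3.** *Every static unsplittable routing $f$ satisfies $C(f)\le2^k\,C(f^{\rm tail})$.*

*Proof.* Fix an arc and order its commodities by nonincreasing length. Let $G^j$ be the head load, and $F^j$ the full load, of the predecessors of $j$ in this order. Take $t$ in the head of $j$ and $t'\in[\tau_j+\varepsilon\ell_j,\ \tau_j+(1-\varepsilon)\ell_j)$.

If the head of a predecessor $j'$ contains $t$, then $\tau_{j'}\le t'$ and $T_{j'}>t+(1-\varepsilon)\ell_{j'}>t'$. Hence $G^j(t)\le F^j(t')$. By convexity,
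$$\int_{\text{head of }j}\big[c_a(G^j+d_j)-c_a(G^j)\big]\le\frac{\varepsilon}{1-2\varepsilon}\int_{I_j}\big[c_a(F^j+d_j)-c_a(F^j)\big].$$
Both sides telescope when summed over $j$. Since $\varepsilon/(1-2\varepsilon)=2^{-k}$, we get $C(f^{\rm head})\le2^{-k}C(f)$. Convexity and (1) now give
$$C(f)\le2^{k-1}\big(C(f^{\rm head})+C(f^{\rm tail})\big)\le\tfrac12C(f)+2^{k-1}C(f^{\rm tail}).\qquad\square$$

*Proof of Theorem 5.1.* Let $f$ be the routing of the algorithm and $x$ an optimal unsplittable dynamic routing. We compare both with $\Gamma=\sum_jd_j\,\ell_j\,\theta_{i(j)}$.

*The tails.* Fix $a$ and $t$. Let $y_i$ be the total demand of the level-$i$ commodities on $a$ whose tail contains $t$. Applying (T) and Step 2 to the last of them gives $y_i\le9u_{a,i}$. The capacities at least double from level to level, so $Y_i=\sum_{l\le i}y_l\le18u_{a,i}$.

By (1), $c_a(Y_i)\le18^{k-1}\theta_iY_i$. Hence $p_a(Y_i)\le k\,18^{k-1}\theta_i$ whenever $Y_i>0$. It follows that
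$$c_a\Big(\sum_iy_i\Big)\le\sum_iy_i\,p_a(Y_i)\le k\,18^{k-1}\sum_iy_i\theta_i .$$
Summing over $a$ and integrating over $t$ gives
$$C(f^{\rm tail})\le k\,18^{k-1}\,\Gamma. \tag{6}$$

*The adversary.* Fix $t$. Let $V_i$ be the total demand of the level-$i$ commodities whose head contains $t$. If $V_i>0$, let $j$ be one of them with the smallest demand. By the minimality of its level, there is $w\le d_j$ with $\operatorname{vol}(K_j,w)>2U_{i-1}(w)$. Put $v=\operatorname{vol}(L(t),w)$. Then $v\ge V_i$, and $v>2U_{i-1}(w)$ by (H).

An arc with $x_a(t)\le u_{a,i-1}$ can carry a demand of size at least $w$ only if $u_{a,i-1}\ge w$. Such arcs therefore carry at most $U_{i-1}(w)<v/2$ of the volume $v$. Consequently
$$V_i\le2\sum_{a:\ x_a(t)>u_{a,i-1}}x_a(t).$$
The condition $x_a(t)>u_{a,i-1}$ means that $\theta_ix_a(t)<2^kc_a(x_a(t))$. Summing a geometric series for each arc gives
$$\sum_i\theta_iV_i\le2^{k+2}\sum_ac_a(x_a(t)).$$
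Integrating over $t$ yields
$$\varepsilon\,\Gamma\le2^{k+2}\,C(x). \tag{7}$$
Since $1/\varepsilon\le2^{k+1}$, Lemma 5.3 together with (6) and (7) gives $C(f)\le\frac49k\,144^k\,C(x)$.

*The splittable variant.* Cut each commodity into $N\ge2k|A|$ equal pieces and route them as above. Any splittable routing $x^j(t)$ satisfies
$$\sum_a\big\lfloor(N+|A|)\,x^j_a(t)/d_j\big\rfloor\ge N .$$
The pieces can thus be placed with load at most $(1+|A|/N)\,x^j_a(t)$ on each arc. By (1), cutting increases DYN by a factor of at most $(1+\frac1{2k})^k<\frac94$. □

Choosing $c_a(z)=(z/q_a)^p$ and $k=p$ gives the following result, since $144\,p^{1/p}<210$.

**Corollary 5.4.** *Consider temporary jobs of known duration on related machines with speeds $q_a$. For each $1\le p<\infty$, there is a deterministic online algorithm without migration that is $210$-competitive for the objective*
$$\Big(\sum_a\int_0^\infty\big(f_a(t)/q_a\big)^p\,dt\Big)^{1/p},$$
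*even against an optimum that migrates jobs freely.*

When all windows are equal, this is the constant-competitiveness theorem of Im et al. [16].

### 5.2. A Lower Bound

The instance below has the shape of the one in [15, Theorem 4.19]. With different parameters it applies to all algorithms.

**Theorem 5.5.** *Let $k=d+1$. On two parallel arcs with prices in $\mathcal C_d$, every randomized online algorithm has ratio at least $2^{k/2}/(4k)$ against OPT.*

*Proof.* Let the costs be $c_1(z)=z$ and $c_2(z)=z^k$. Put $w=2^{-1/2}$ and $T=2^{k/2}$. The first commodity has demand $w$ and window $[0,1)$. It may be followed by a second one with demand $w$ and window $[0,T)$. With only the first, $\mathrm{OPT}\le w^k=1/T$. With both, $\mathrm{OPT}\le w+Tw^k<2$.

Let $y_1$ and $y_2$ be the expected amounts of the two commodities that the algorithm sends over arc 1. If $y_1\ge w/k$, we stop after the first commodity, and the ratio is at least $Tw/k$. If $y_2\ge w/k$, the ratio is at least $Tw/(2k)$.

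Otherwise the expected load of arc 2 during $[0,1)$ is at least $2w(1-1/k)$. By Jensen's inequality, the expected cost is at least $T(1-1/k)^k\ge T/4$, and the ratio is at least $T/8$. As $k\ge2$, each case gives at least $T/(4k)$. □

Since $\mathrm{DYN}\le\mathrm{OPT}$, Theorems 5.1 and 5.5 show that the best ratio on parallel arcs with prices in $\mathcal C_d$ is $2^{\Theta(d)}$. This holds in both variants and against both adversaries.

## 6. Conclusions and Open Questions

For prices in $\mathcal P_k$, greedy routing with binding reservations stays within a factor depending only on $k$ of continual reoptimization. Time windows nevertheless change the achievable ratios. For splittable flows and polynomial prices, they raise the best ratio on parallel arcs from 1 to $2^{\Theta(d)}$. In general networks, measured against the momentary optimum, they raise its $(d+1)$-th root from at most $d+1$ to $(1+o(1))\,d^2/\ln d$.

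We have not determined the exact ratio for any fixed $d\ge1$. For affine prices and splittable flows, the interval $[6.85,\,12.44]$ remains. We made no attempt to optimize the base 144 on parallel arcs, and we do not know whether SEQ itself is $2^{O(d)}$-competitive there. Finally, our lower bounds for general networks use directed arcs, and undirected networks may admit smaller ratios.
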